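\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Rad}{\mathcal R}
\newcommand{\PSV}{\mathrm{PSV}_{a,p}}
\newcommand{\score}{\operatorname{score}}

\begin{document}

\title{\bf\Large Stable Image Reconstruction from Few X-Ray Views\\
with an Almost Minimal Number of Rays
\footnotetext{2020 {\it Mathematics Subject Classification}. Primary 94A08; Secondary 44A12, 94A12, 05C48.
\endgraf {\it Key words and phrases.} sparse-view tomography, total variation, power-scale variation, compressed sensing, lossless expander.}}
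\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1.4cm}

\begin{abstract}
We determine, up to a factor $s^{o(1)}$, the number of X-rays needed to reconstruct every $N\times N$ image with an $s$-sparse gradient. This number is $N\sqrt s$, and it is attained with very few views. The main results are as follows.
(i) For each $\delta>0$ we construct deterministically $(\log s)^{O(\log\log s)}$ parallel-beam views in lattice directions, with $O(Ns^{1/2+\delta})$ rays in total, from which total variation minimization recovers all such images exactly and stably.
(ii) The same views work for the power-scale variation $\PSV$ of Li, Chen, Ge, Huo and Yang, isotropic or anisotropic, for all $a$ and $p$.
(iii) No system of fewer than $N\sqrt s/24$ rays determines these images, whatever the geometry and the decoder, and no compression is possible with fewer than $\log_2(s/4)$ lattice views.
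(iv) In dimension $d$ the number of rays is $N^{d-1}s^{1/d+o(1)}$.
The restricted isometry property fails for these operators. We show instead that directions whose slopes, up to a common shift, have sparse $q$-adic expansions separate almost all points of every lattice set of size at most $2s$.
\end{abstract}

\tableofcontents

\section{Introduction}

Some of the best known experiments in compressed sensing concern projections taken in a small number of directions. Cand\`es, Romberg and Tao \cite{CRT} recovered a phantom from a few radial Fourier lines by total variation (TV) minimization. Sidky, Kao and Pan \cite{SKP} did so for few-view and limited-angle computed tomography (CT), and Chartrand \cite{C07} lowered the number of lines with a nonconvex penalty. The general recovery theorems, on the other hand, concern other kinds of measurements, and the amount of CT data that is needed has mostly been studied numerically; see \cite{JS}.

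\subsection{Few-View Reconstruction via Compressed Sensing}

We use the lattice X-ray transform of discrete tomography, also called the Mojette transform \cite{G}. A \emph{view} in a primitive direction $v\in\Z^2$ records the sum of the image over each lattice line parallel to $v$, and each such line is a \emph{ray}. For an $N\times N$ image and $|v|\le N$, a view has about $N|v|$ rays. A design therefore has two costs, the number of views and the number of rays. It is compressive only when the latter is smaller than $N^2$.

Two pixels share at most one ray. This is the basis of R\'enyi's theorem \cite{R} that $s+1$ views determine every set of $s$ points, and, through the usual coherence bound, it gives $\ell_1$ recovery of $s$-sparse arrays from $2s$ views. So many views are compressive only when $s\lesssim N^{2/3}$. An image with a single long edge already has a gradient of sparsity $s\gtrsim N$.

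Fewer views are known to suffice for uniqueness. A recent preprint \cite{Q}, which improves a bound of Alpers and Larman \cite{AL}, shows that $O(\sqrt s)$ lattice directions determine every lattice set of $s$ points. With the shortest directions this amounts to $O(Ns^{3/4})$ rays. Matou\v sek, P\v r\'iv\v etiv\'y and \v Skovro\v n \cite{MPS} proved that $O(\log s\log\log s)$ generic real directions determine every planar set of $s$ points; see also \cite{LS}. Their theorem provides no polynomial bound on the detector resolution, no stability estimate and no efficient decoder.

For reconstruction by convex programming, Petra and Schn\"orr \cite{PS} used expansion of the ray--pixel graph to treat random supports. Alberti, Felisi, Santacesaria and Trapasso \cite{AFST} proved stable recovery of images with $s$ wavelet coefficients from a number of random views proportional to $s$, up to logarithms.

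\subsection{Motivations}

Li, Chen, Ge, Huo and Yang \cite{LCGHY} recently introduced the power-scale variation $\PSV$. It applies
\begin{equation}\label{eq-rho}
\rho_{a,p}(r):=\frac{(a+1)r^p}{a+r^p},\qquad r\ge0,\quad a\in(0,\infty),\quad p\in(0,1],
\end{equation}
to the magnitudes of the discrete gradient. Extending the work of Needell and Ward \cite{NW}, they proved stable reconstruction for the anisotropic penalty. Their measurement operator is built from one that acts on gradients and has the restricted isometry property (RIP), and the image is first divided by a factor that depends on its gradient. Their experiments include radial Fourier lines and CT with an angular gap, and use the isotropic penalty.

A better RIP threshold cannot close this gap, because an operator with $L$ views violates the RIP as soon as one ray contains $2L$ pixels; see Remark \ref{rem}(iii). This leads to the following question. \emph{How many views, and how many rays, does variation minimization need in order to reconstruct all images with an $s$-sparse gradient?}

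\subsection{Contributions}

We answer this question up to factors $s^{o(1)}$, for both costs simultaneously. In two dimensions the results are as follows.
\begin{itemize}
\item[(i)] There are $(\log s)^{O(\log\log s)}$ views with $O(Ns^{1/2+\delta})$ rays from which $\PSV$ minimization, and in particular TV minimization, is exact and stable (Theorem \ref{thm-main}). Such designs are compressive whenever $s\le N^{2-c}$ with fixed $c>0$ and $N$ is large. Images whose edges have total length $O(N)$ are recovered from $N^{o(1)}$ views and $N^{3/2+o(1)}$ rays.
\item[(ii)] Every system of rays needs $N\sqrt s/24$ of them, and every compressive system of lattice views needs about $\log_2s$ views (Theorem \ref{thm-lower}). Thus, in the worst case, no choice of $a$ and $p$, and no other decoder, saves more than a factor $s^{o(1)}$ over TV.
\item[(iii)] The estimates cover the isotropic penalty, require no normalization of the image, and have constants independent of $a$ and $p$. The views may be placed in any prescribed angular range.
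\item[(iv)] In the Fourier domain, $O(s^{1+\delta}\log^4N)$ samples on $(\log s)^{O(\log\log s)}$ radial lines suffice (Theorem \ref{thm-fourier}).
\end{itemize}

The main new ingredient is Theorem \ref{thm-views}. It produces a small set of lattice directions, of almost the least possible length, whose ray--pixel graph is a lossless expander. The passage from expansion to $\ell_1$ recovery is due to Berinde, Gilbert, Indyk, Karloff and Strauss \cite{BGIKS}, and the principle that $\ell_1$ guarantees pass to concave penalties is due to Gribonval and Nielsen \cite{GN}.

The standard constructions of lossless expanders, such as \cite{TUZ,GUV}, do not consist of lattice projections. We borrow from Ta-Shma, Umans and Zuckerman \cite{TUZ} the idea that many digits of a string from a small set can be predicted from the preceding ones. We also use the heavy--light decomposition of a tree \cite{ST}.

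\subsection{Organization and Notation}

Section \ref{sec-rec} states all the results and derives the reconstruction theorems from Theorem \ref{thm-views}. Section \ref{sec-con} constructs the views and proves that theorem. Section \ref{sec-end} lists what remains open.

We work in a fixed dimension $d\ge2$. An \emph{image} is a function $X:\Z^d\to\R$ that vanishes outside $\{1,\ldots,N\}^d$. We put $\nabla_jX(P):=X(P+e_j)-X(P)$ for all $P\in\Z^d$. Hence, unlike in \cite{LCGHY}, jumps across the frame are counted, as is natural for an object surrounded by air. The \emph{gradient magnitudes} of $X$ are the numbers $|\nabla_jX(P)|$ in the anisotropic case and the numbers $(\sum_j|\nabla_jX(P)|^2)^{1/2}$ in the isotropic case. All statements hold in both cases.

The sum of $\rho_{a,p}$ over the gradient magnitudes is denoted by $\|X\|_{\PSV}$. We allow $a=\infty$, with $\rho_{\infty,p}(r):=r^p$, so that $(a,p)=(\infty,1)$ gives TV. Let $\sigma_s(X)_p$ be the $\ell_p$ quasi-norm of the gradient magnitudes that remain after the $s$ largest are removed. The gradient is \emph{$s$-sparse} if $\sigma_s(X)_p=0$. We write $\|\nabla X\|_1:=\sum_j\|\nabla_jX\|_1$, and $\|g\|_{(s)}$ denotes the sum of the $s$ largest values of $|g|$. Logarithms without a subscript are natural.

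\section{Stable Reconstruction from Few Views}\label{sec-rec}

Subsection \ref{sub-pre} defines the measurements and gives two auxiliary lemmas. The theorems are stated in Subsection \ref{sub-main}, and all but the first are proved in Subsection \ref{sub-proof}.

\subsection{Preliminaries}\label{sub-pre}

A vector $v\in\Z^d$ is \emph{primitive} if its coordinates have greatest common divisor $1$. A \emph{ray} in direction $v$ is a coset $\ell=P+\Z v$. For a finitely supported $g:\Z^d\to\R$ and a set $V$ of $L$ pairwise nonparallel primitive vectors, define
\[
\Rad_vg(\ell):=\sum_{P\in\ell}g(P),\qquad \M_V(g):=L^{-1/2}(\Rad_vg)_{v\in V}.
\]
The columns of $\M_V$ have unit norm. Every ray that meets the grid contains a grid point $P$ for which $P-v$ is outside the grid. Therefore
\begin{equation}\label{eq-count}
\text{at most }\|v\|_1N^{d-1}\text{ rays in direction }v\text{ meet }\{1,\ldots,N\}^d.
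\end{equation}
For $S\subset\Z^d$, let $S/v$ be the set of rays in direction $v$ that meet $S$.

\begin{definition}
The set $V$ is \emph{$(n,\eta)$-separating} if every $S\subset\Z^d$ with $|S|\le n$ satisfies
\[
\frac1{|V|}\sum_{v\in V}|S/v|\ge(1-\eta)|S|.
\]
\end{definition}

The next lemma is a variant of \cite[Lemma 16]{BGIKS}.

\begin{lemma}\label{lem-nsp}
If $V$ is $(2s,\eta)$-separating and $L=|V|$, then every finitely supported $g$ satisfies
\[
\|g\|_{(s)}\le4\eta\|g\|_1+\frac1L\sum_{v\in V}\|\Rad_vg\|_{(s)}.
\]
\end{lemma}

\begin{proof}
List distinct points $P_1,\ldots,P_J$, $J\ge s$, that cover the support of $g$, so that $g_k:=|g(P_k)|$ is nonincreasing. Let $c_k$ be the number of $v\in V$ for which $P_k$ shares a ray with some $P_i$ with $i<k$ and $i\le s$. Suppose that an index set $I$ has at most $2s$ elements, and is an initial segment or contains $\{1,\ldots,s\}$. Then
\[
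\sum_{k\in I}c_k\le\sum_{v\in V}\big(|I|-|\{P_k:k\in I\}/v|\big)\le\eta L|I|.
\]
For $K>s$, the set $\{1,\ldots,K\}$ is covered by $\lceil K/s\rceil-1$ such index sets. Hence $\sum_{k\le K}c_k\le2\eta LK$ for all $K$, and summation by parts gives $\sum_kc_kg_k\le2\eta L\|g\|_1$.

Consider a ray that meets $\{P_1,\ldots,P_s\}$. The value of $|g|$ at its first listed point is at most the modulus of the ray sum plus the values of $|g|$ at its other points. Summing over these rays and over $v$ yields
\[
\sum_{k\le s}(L-c_k)g_k\le\sum_{v\in V}\|\Rad_vg\|_{(s)}+\sum_kc_kg_k,
\]
and the lemma follows.
\end{proof}

The following known result (see \cite{RV} and \cite[Chapter 12]{FR}) is needed only for Theorem \ref{thm-fourier}.

\begin{lemma}\label{lem-rv}
There is an absolute constant $C$ with the following property. For all integers $K\ge1$ and $M\ge3$, there is a multiset $\Omega\subset\{0,\ldots,M-1\}$ with $|\Omega|\le CK\log^4M$ such that $B:=|\Omega|^{-1/2}[e^{-2\pi ikl/M}]_{k\in\Omega,\,l\in\Z/M\Z}$ satisfies $\frac12\|w\|_2^2\le\|Bw\|_2^2\le\frac32\|w\|_2^2$ for all $K$-sparse $w$.
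\end{lemma}

\subsection{Stable Reconstruction and Its Optimality}\label{sub-main}

A direction much shorter than $n^{1/d}$ cannot separate the points of a cube with $n$ lattice points. Our first theorem shows that a few directions which are only slightly longer separate all sets of this size.

\begin{theorem}\label{thm-views}
Let $\delta,\eta\in(0,1)$. There is $C=C(d,\delta,\eta)$ such that, for every integer $n\ge16$, there is an $(n,\eta)$-separating set $V\subset\Z^d$ with
\[
|V|\le(\log n)^{C\log\log n}\qquad\text{and}\qquad\max_{v\in V}\|v\|_\infty\le Cn^{(1+\delta)/d}.
\]
For fixed $d,\delta,\eta$, it can be computed deterministically in time polynomial in $n$.
\end{theorem}

Given a linear operator $\M$ and data $y=\M(X)+\xi$ with $\|\xi\|_2\le\epsilon$, we consider the following problem over images $Z$:
\begin{equation}\label{eq-min}
\min\|Z\|_{\PSV}\quad\text{subject to}\quad\|\M(Z)-y\|_2\le\epsilon.
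\end{equation}
We call $\widehat X$ a \emph{reconstruction} if it is feasible and $\|\widehat X\|_{\PSV}\le\|X\|_{\PSV}$. Every minimizer is a reconstruction.

\begin{theorem}\label{thm-main}
Let $\delta\in(0,1)$. There is $C=C(d,\delta)$ such that, for every integer $s\ge16$, one can compute in time polynomial in $s$ a set $V$ of at most $(\log s)^{C\log\log s}$ directions with the following properties, for every $N$.
\begin{enumerate}
\item[\rm(i)] At most $CN^{d-1}s^{1/d+\delta}$ rays with directions in $V$ meet the grid.
\item[\rm(ii)] Let $\M=\M_V$, $a\in(0,\infty]$ and $p\in(0,1]$. If an image $X$ satisfies $\sigma_s(X)_p^p\le as/2$, then every reconstruction $\widehat X$ satisfies
\begin{equation}\label{eq-error}
4\|X-\widehat X\|_2\le\|\nabla X-\nabla\widehat X\|_1\le5\sqrt d\,\frac{\sigma_s(X)_p}{s^{1/p-1}}+60d^{3/2}\sqrt s\,\epsilon.
\end{equation}
\end{enumerate}
In particular, when $\epsilon=0$, every image with an $s$-sparse gradient is the unique solution of \eqref{eq-min}, for all $a$ and $p$.
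\end{theorem}

The hypothesis in (ii) is empty for $a=\infty$. For finite $a$ it restricts only the tail of the gradient, so the edges may lie far inside the range where \eqref{eq-rho} saturates.

For the converse, attach to each pixel the closed unit cube centered at it. A \emph{ray measurement} is a real linear functional that depends only on the pixels whose cubes meet some straight line. This notion includes ray sums and exact line integrals, in parallel-beam, fan-beam or any other geometry.

\begin{theorem}\label{thm-lower}
Let $2d\le s\le N^d$.
\begin{enumerate}
\item[\rm(i)] If $K$ ray measurements distinguish all images with $s$-sparse gradients, then
\[
K\ge\tfrac14(N/6)^{d-1}s^{1/d}.
\]
\item[\rm(ii)] If $\M_V$ distinguishes all these images and $|V|\le\log_2(s/(2d))$, then $\M_V$ is injective on all images, and hence uses at least $N^d$ rays.
\end{enumerate}
\end{theorem}

Finally, let $d=2$, $v^\perp:=(-v_2,v_1)$ and $\mathcal FX(\omega):=\sum_PX(P)e^{-i\omega\cdot P}$. The view $\Rad_vX$ carries the same information as the restriction of $\mathcal FX$ to the radial line $\R v^\perp$. These lines can be subsampled to a total of almost order $s$, which is the least possible number of samples.

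\begin{theorem}\label{thm-fourier}
Let $d=2$, $\delta\in(0,1)$ and $16\le s\le N^2$. There is a multiset $\Gamma\subset\R^2$ of at most $Cs^{1+\delta}\log^4N$ frequencies, each of modulus at most $Cs^{1/2+\delta}$, lying on at most $(\log s)^{C\log\log s}$ lines through the origin, such that Theorem \ref{thm-main}{\rm(ii)} holds for $\M(X):=|\Gamma|^{-1/2}(\mathcal FX(\omega))_{\omega\in\Gamma}$. Here $C=C(\delta)$.
\end{theorem}

\begin{remark}\label{rem}
\begin{enumerate}
\item[(i)] \emph{Limited angles.} The directions can be placed in any given open convex cone, if $C$ may depend on the cone. Indeed, the part of an $(n,2^{-d}\eta)$-separating set that lies in its most populated closed orthant is $(n,\eta)$-separating, and this property is invariant under $GL_d(\Z)$. Take a primitive $w$ in the cone, extend it to a basis $w,w_2,\ldots,w_d$ of $\Z^d$, and replace each $w_i$ by $w_i+kw$ with $k$ large. The new basis lies in the cone, so an element of $GL_d(\Z)$ maps the orthant into it.

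\item[(ii)] \emph{Exact line integrals.} Let $d=2$ and regard $X$ as constant on each pixel square. Its integrals over the lines $\{z:v^\perp\cdot z=k\}$, $k\in\Z$, form the convolution of $\Rad_vX$ with a nonzero finitely supported sequence, and so they determine $\Rad_vX$. At most $\|v\|_1N+1$ of these lines meet the image. The exact recovery statement of Theorem \ref{thm-main} therefore holds for these data too.

\item[(iii)] \emph{Comparison with the RIP theory.} If $X$ is the indicator of $k$ pixels on one ray, then $\|\M_V(X)\|_2^2\ge(k/L)\|X\|_2^2$. So the RIP of order $2L$ fails whenever a ray contains $2L$ pixels. Even so, the gradient bound in \eqref{eq-error} has the form of the $\ell_1$ bound obtained under the RIP in \cite{LCGHY}, without the term caused by normalization. The bound on $\|X-\widehat X\|_2$ is weaker than those in \cite{NW,LCGHY}, by a factor $\sqrt s$ up to a logarithm.
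\end{enumerate}
\end{remark}

\subsection{Proofs of Theorems \ref{thm-main}, \ref{thm-lower}, and \ref{thm-fourier}}\label{sub-proof}

The penalty enters only through the following proposition.

\begin{proposition}\label{prop-psv}
Suppose that every image $h$ and every $j\in\{1,\ldots,d\}$ satisfy
\begin{equation}\label{eq-nsp}
\|\nabla_jh\|_{(s)}\le\frac1{10\sqrt d}\|\nabla_jh\|_1+3\sqrt s\,\|\M(h)\|_2.
\end{equation}
If $\sigma_s(X)_p^p\le as/2$, then every reconstruction satisfies \eqref{eq-error}.
\end{proposition}

\begin{proof}
Put $h:=\widehat X-X$, $\rho:=\rho_{a,p}$ and $\sigma:=\sigma_s(X)_p$. Let $u_1\ge u_2\ge\cdots$ be the gradient magnitudes of $h$, and set $U:=\sum_ku_k$ and $\bar u:=s^{-1}\sum_{k\le s}u_k$. We have $\|\nabla h\|_1\le\sqrt d\,U$ and $\|\M(h)\|_2\le2\epsilon$. Summing \eqref{eq-nsp} over $j$ gives
\begin{equation}\label{eq-head}
s\bar u\le U/10+6d\sqrt s\,\epsilon.
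\end{equation}

The function $\rho$ is increasing and concave with $\rho(0)=0$, and hence subadditive. Moreover, $\rho(r)\le(1+1/a)r^p$. Apply subadditivity to $\|X+h\|_{\PSV}\le\|X\|_{\PSV}$, separately on the positions of the $s$ largest gradient magnitudes of $X$ and on their complement. After replacing these positions by those of the $s$ largest magnitudes of $h$, we obtain
\[
\sum_{k>s}\rho(u_k)\le\sum_{k\le s}\rho(u_k)+2(1+1/a)\sigma^p\le s\rho(\bar u)+2(1+1/a)\sigma^p,
\]
where the second step is Jensen's inequality. For $k>s$ we have $u_k\le\bar u$, so $\rho(u_k)\ge(1+1/a)u_k^p/(1+\bar u^p/a)$. It follows that
\[
\sum_{k>s}u_k^p\le s\bar u^p+2\sigma^p(1+\bar u^p/a)\le2s\bar u^p+2\sigma^p.
\]
With $\mu:=\max\{\bar u,\sigma s^{-1/p}\}$, this gives $\sum_{k>s}u_k\le\mu^{1-p}\cdot4s\mu^p$, and hence $U\le5s\mu$. If $\mu=\bar u$, then \eqref{eq-head} yields $U\le60d\sqrt s\,\epsilon$. Otherwise $U\le5\sigma s^{1-1/p}$. This proves the second inequality in \eqref{eq-error}.

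The first is the discrete Sobolev inequality. For $d=2$, multiply the bounds $|h(i,j)|\le\frac12\sum_{i'}|\nabla_1h(i',j)|$ and $|h(i,j)|\le\frac12\sum_{j'}|\nabla_2h(i,j')|$, and sum over $(i,j)$. This gives $\|h\|_2^2\le\frac14\|\nabla_1h\|_1\|\nabla_2h\|_1\le\frac1{16}\|\nabla h\|_1^2$. For $d>2$, apply this to each two-dimensional slice and use the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Take $V$ from Theorem \ref{thm-views} with $n:=2s$ and $\eta:=1/(100\sqrt d)$. Assertion (i) follows from \eqref{eq-count}, because $|V|=s^{o(1)}$. A translation of $h$ permutes the entries of each view, so $\|\M_V(\nabla_jh)\|_2\le2\|\M_V(h)\|_2$. By the Cauchy--Schwarz inequality, $L^{-1}\sum_v\|\Rad_vg\|_{(s)}\le\sqrt s\,\|\M_V(g)\|_2$. Lemma \ref{lem-nsp} with $g=\nabla_jh$ now gives \eqref{eq-nsp}, and Proposition \ref{prop-psv} gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-fourier}]
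Use the same $V$. Put $M:=2N\max_{v\in V}\|v\|_\infty+1$ and $K:=10^4s$, take $\Omega$ and $B$ from Lemma \ref{lem-rv}, and let
\[
\Gamma:=\{2\pi kv^\perp/M:\ v\in V,\ k\in\Omega\}.
\]
The stated bounds on $\Gamma$ follow from Theorem \ref{thm-views}. The function $g:=\nabla_jh$ is supported in $\{0,\ldots,N\}^2$, and the rays meeting this square have distinct labels $v^\perp\cdot P$ modulo $M$. With these labels, $\M(g)=L^{-1/2}(B\Rad_vg)_{v\in V}$. Since $\mathcal Fg(\omega)=(e^{i\omega_j}-1)\mathcal Fh(\omega)$, we also have $\|\M(g)\|_2\le2\|\M(h)\|_2$.

Split a vector $w$ into blocks $w^0,w^1,\ldots$ of $K$ entries, in decreasing order of modulus. Then $\sum_{i\ge1}\|w^i\|_2\le\|w\|_1/\sqrt K$, and therefore
\[
\|w\|_{(s)}\le\sqrt s\,\|w^0\|_2\le\sqrt{2s}\,\|Bw^0\|_2\le\sqrt{2s}\,\|Bw\|_2+\sqrt{3s/K}\,\|w\|_1.
\]
Apply this to $w=\Rad_vg$, for which $\|w\|_1\le\|g\|_1$. Lemma \ref{lem-nsp} gives
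\[
\|g\|_{(s)}\le\big(4\eta+\sqrt3/100\big)\|g\|_1+2\sqrt{2s}\,\|\M(h)\|_2.
\]
This implies \eqref{eq-nsp}, so Proposition \ref{prop-psv} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
An image with at most $s/(2d)$ nonzero pixels has an $s$-sparse gradient.

(i) Let $w:=\lfloor(s/(2d))^{1/d}\rfloor$ and $k:=\lfloor N/w\rfloor$. Then $w\ge s^{1/d}/4$ and $kw\ge N/2$. The grid contains an array of $k^d$ disjoint blocks of $w^d$ pixels. The measurements are injective on the images supported in any one block, so each block is met by at least $w^d$ of the lines.

Given a line, choose a coordinate along which it moves fastest. Within each of the $k$ layers of blocks perpendicular to this axis, every other coordinate varies by at most $w$. So the line meets at most $3^{d-1}k$ blocks. Hence $3^{d-1}kK\ge k^dw^d$, that is, $K\ge(kw/3)^{d-1}w$, which proves (i).

(ii) This is the classical argument with switching components; see \cite{K}. Identify $X$ with the Laurent polynomial $\sum_PX(P)z^P$. Then $\Rad_vX=0$ if and only if $1-z^v$ divides $X$. For $v\in V$ these factors are pairwise nonassociated primes. Thus a nonzero image in the kernel of $\M_V$ is a multiple of $G:=\prod_{v\in V}(1-z^v)$.

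The width of the support in each coordinate is additive under multiplication. So, if the kernel is nonzero, a translate of $G$ is supported in the grid. It lies in the kernel and has between $1$ and $2^{|V|}\le s/(2d)$ nonzero pixels, which contradicts the hypothesis.
\end{proof}

\section{Construction of the Views}\label{sec-con}

Subsection \ref{sub-alg} describes the directions, and Subsection \ref{sub-ana} proves that they are separating.

The idea is as follows. We fix a prime $q$ and read the projection of a point one base-$q$ digit at a time, starting from the lowest. Within a residue class of a small set, many digits of the projection lie on a short list determined by the preceding digits. We give the slope a few random nonzero digits, at random positions. Such a digit shifts the projections of two neighboring residue classes against each other by a random amount. When this happens at a position with a short list, a collision between the two classes is unlikely to survive.

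\subsection{Algorithm}\label{sub-alg}

Put $\gamma:=\delta/4$. Fix a prime $q=q(d,\delta)$ so large that $\nu:=q^{d-1}$ and $b:=\nu^{1-\gamma}$ satisfy
\begin{equation}\label{eq-q}
2e^2b\le\gamma(\nu-1).
\end{equation}
Define
\begin{equation}\label{eq-par}
R:=\left\lceil\frac{\log n}{(1-\gamma)^2\log\nu}\right\rceil,\qquad
m:=\left\lceil\frac8\gamma\log\Big(\frac2\eta(R+1)(R+2q^d)\log_2n\Big)\right\rceil.
\end{equation}
Then $R\asymp\log n$ and $m=O(\log\log n)$. We may assume that $n$ is so large that $m<R$, because a set that is separating for one value of $n$ is separating for all smaller values. Since $(1-\gamma)^{-2}\le1+\delta$, we have
\begin{equation}\label{eq-size}
\log_bn\le(1-\gamma)R\qquad\text{and}\qquad\nu^R\le\nu n^{1+\delta}.
\end{equation}

A \emph{slope} is an element $t$ of $(\Z/q^R\Z)^{d-1}$. We write $t=\sum_{j=0}^{R-1}t_jq^j$ with \emph{digits} $t_j\in\{0,\ldots,q-1\}^{d-1}$, so each digit has $\nu$ possible values. Let
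\[
T:=\{t:\ \text{exactly $m$ of the digits $t_0,\ldots,t_{R-1}$ are nonzero}\}.
\]
A primitive vector $v=(v_1,v')\in\Z\times\Z^{d-1}$ \emph{has slope $t$} if $q\nmid v_1$ and $v'\equiv v_1t\pmod{q^R}$. Vectors with different slopes are nonparallel. Put $H:=d\,6^{d-1}\nu^{R/d}$.

\begin{algorithm}[Choice of the views]\label{alg}\
\begin{enumerate}
\item Enumerate the primitive $v\in[-H,H]^d$ with $q\nmid v_1$. Call their slopes \emph{short}, and keep one vector $v(t)$ for each short slope $t$.
\item Find a slope $\beta$ that maximizes the number of $t\in T$ for which $\beta+t$ is short.
\item Output $V:=\{v(\beta+t):\ t\in T,\ \beta+t\text{ is short}\}$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem-short}
At least half of all slopes are short. Consequently, $|T|/2\le|V|\le|T|$.
\end{lemma}

\begin{proof}
Let $t$ be a uniformly random slope. The lattice
\[
\Lambda_t:=\{(x,y)\in\Z\times\Z^{d-1}:\ y\equiv xt\pmod{q^R}\}
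\]
has determinant $\nu^R$. Put $r:=\nu^{R/d}/6$, so that $r<q^R$. A nonzero $(x,y)\in\Lambda_t$ of sup norm at most $r$ has $x\ne0$. If $q^k$ is the largest power of $q$ dividing $x$, then $q^k$ also divides $y$. For given $k$ there are at most $(3r/q^k)^d$ such integer vectors, and each lies in $\Lambda_t$ with probability $\nu^{k-R}$. Hence $\Lambda_t$ contains one of them with probability at most
\[
\sum_{k\ge0}(3r/q^k)^d\nu^{k-R}=2^{-d}\sum_{k\ge0}q^{-k}\le\tfrac12.
\]

Suppose that it contains none. By Minkowski's second theorem \cite{Ca}, the successive minima in the sup norm satisfy $\lambda_1\cdots\lambda_d\le\nu^R$, so $\lambda_d\le\nu^R/r^{d-1}=H/d$. Take independent vectors that attain these minima. Together with the lattice points in the parallelepiped that they span, they generate $\Lambda_t$, and all these generators have sup norm at most $H$. Since $(1,t)\in\Lambda_t$, one generator has first coordinate prime to $q$. Dividing it by the greatest common divisor of its coordinates gives a primitive vector with slope $t$. Thus $t$ is short.

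The last assertion follows by averaging over $\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-views}}\label{sub-ana}

Write points as $P=(x_P,y_P)\in\Z\times\Z^{d-1}$, and put $\pi_t(P):=y_P-x_Pt$, where $t$ is identified with the integer vector $\sum_jt_jq^j$. Two points $P,Q$ are \emph{$t$-aligned at level} $u\in\{0,1,\ldots\}$ if
\begin{equation}\label{eq-aligned}
P\equiv Q\pmod{q^u},\qquad x_P\not\equiv x_Q\pmod{q^{u+1}},\qquad\pi_t(P)\equiv\pi_t(Q)\pmod{q^{u+R}}.
\end{equation}

\begin{proposition}\label{prop-key}
Let $S\subset\Z^d$ with $|S|\le n$. For each $t\in T$ there is a subset $S_t\subset S$, no two points of which are $t$-aligned at any level, such that
\[
\frac1{|T|}\sum_{t\in T}|S\setminus S_t|\le\frac\eta2|S|.
\]
\end{proposition}

Fix $S$. For $P\in S$ and $u\ge0$, let $S(P,u):=\{Z\in S:Z\equiv P\pmod{q^u}\}$. A \emph{$u$-cell} is a set of the form $A=S(Q,u+1)$. It is a \emph{neighbor} of $P$ if $P$ and $Q$ satisfy the first two conditions in \eqref{eq-aligned}. For each $u$, a point has at most $q^d$ neighboring $u$-cells.

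For a $u$-cell $A$, a point $P\in S$ and a slope $t$, define the decreasing sequence of sets
\begin{equation}\label{eq-Aj}
A_j(P,t):=\{Z\in A:\ \pi_t(Z)\equiv\pi_t(P)\pmod{q^{u+j}}\},\qquad0\le j\le R.
\end{equation}
Call a position $j\in\{0,\ldots,R-1\}$ \emph{heavy} if $|A_{j+1}(P,t)|\ge|A_j(P,t)|/b>0$, and set
\[
\score_u(A,P,t):=|\{j:\ j\text{ is heavy and }t_j\ne0\}|.
\]
The score is usually large when $P$ belongs to $A$, and usually small when $A$ is a neighbor of $P$.

\begin{lemma}\label{lem-score}
Let $t$ be uniformly distributed on $T$, let $A$ be a $u$-cell, and put $\theta:=(R+1)e^{-\gamma m/8}$.
\begin{enumerate}
\item[\rm(i)] If $P\in A$, then $\mathbb P\{\score_u(A,P,t)<\gamma m/2\}\le\theta$.
\item[\rm(ii)] If $A$ is a neighbor of $P$, then $\mathbb P\{\score_u(A,P,t)\ge\gamma m/2\}\le\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau:=m/R$. Consider instead independent digits, each equal to $0$ with probability $1-\tau$ and to each nonzero value with probability $\tau/(\nu-1)$. The number of nonzero digits is binomial with mode $m$, so $t\in T$ with probability at least $1/(R+1)$. Given this event, $t$ is uniform on $T$. It therefore suffices to bound both probabilities by $e^{-\gamma m/8}$ for independent digits. Write $A_j:=A_j(P,t)$.

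(i) Every $Z\in A$ satisfies $x_Z\equiv x_P\pmod{q^{u+1}}$. Changing $t$ by a multiple of $q^j$ therefore changes $\pi_t(Z)-\pi_t(P)$ by a multiple of $q^{u+j+1}$. Hence both $A_j$ and $A_{j+1}$ depend only on $t_0,\ldots,t_{j-1}$. In particular, whether $j$ is heavy is decided before $t_j$ is drawn.

All the sets $A_j$ contain $P$, and $|A_0|\le n$. At each position that is not heavy, the cardinality drops by a factor greater than $b$. By \eqref{eq-size} there are at most $(1-\gamma)R$ such positions, so there are always at least $\lceil\gamma R\rceil$ heavy ones. Since these are selected using only earlier digits, the digits at the first $\lceil\gamma R\rceil$ heavy positions are independent and have the original distribution. The number of nonzero digits among them is binomial with mean at least $\gamma m$. By Chernoff's inequality, it is less than $\gamma m/2$ with probability at most $e^{-\gamma m/8}$.

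(ii) For $Z\in A$ we can write $Z-P=q^u(x,y)$ with $q\nmid x$. Then
\begin{equation}\label{eq-slope}
Z\in A_j\quad\Longleftrightarrow\quad t\equiv x^{-1}y\pmod{q^j}.
\end{equation}
Thus $t_0,\ldots,t_{j-1}$ determine $A_j$, and the $\nu$ values of $t_j$ give pairwise disjoint subsets $A_{j+1}$ of it. At most $b$ of these values make $j$ heavy. Given the earlier digits, position $j$ therefore contributes to the score with probability at most $\tau b/(\nu-1)$, and whether it does so depends only on $t_0,\ldots,t_j$.

Let $k:=\lceil\gamma m/2\rceil$. A union bound over the sets of $k$ positions, followed by \eqref{eq-q}, gives
\[
\mathbb P\{\score_u(A,P,t)\ge k\}\le\binom Rk\Big(\frac{\tau b}{\nu-1}\Big)^k\le\Big(\frac{emb}{k(\nu-1)}\Big)^k\le e^{-k}\le e^{-\gamma m/8}.\qedhere
\]
\end{proof}

The two scores in this lemma coincide for an aligned pair. It remains to apply the lemma at only a few levels for each point.

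\begin{proof}[Proof of Proposition \ref{prop-key}]
Call a level $u$ \emph{thin} for $P\in S$ if $|S(P,u+1)|\le|S(P,u)|/2$. Each point has at most $\log_2n$ thin levels. Call $u$ \emph{active} for $P$ if one of $u+1,\ldots,u+R-1$ is thin for $P$. Each point has at most $R\log_2n$ active levels. Neither notion depends on $t$.

We obtain $S_t$ by deleting every $P\in S$ that satisfies one of the following conditions, all of which refer to the original set $S$.
\begin{enumerate}
\item[(D1)] For some level $u$ active for $P$, we have $\score_u(S(P,u+1),P,t)<\gamma m/2$.
\item[(D2)] For some level $u$ thin for $P$ and some neighboring $u$-cell $A$, we have $\score_u(A,P,t)\ge\gamma m/2$.
\item[(D3)] For some level $u$ thin for $P$ and some neighboring $u$-cell $A$, the set $A_R(P,t)$ contains a point for which $u$ is not active.
\end{enumerate}

We first check that no aligned pair remains. Suppose that $P,Q\in S_t$ are $t$-aligned at level $u$. The sets $S(P,u+1)$ and $S(Q,u+1)$ are disjoint subsets of $S(P,u)=S(Q,u)$. So $u$ is thin for one of the two points, say for $P$. The cell $A:=S(Q,u+1)$ is a neighbor of $P$, and $Q\in A_R(P,t)$. Since (D3) fails for $P$, the level $u$ is active for $Q$. Since (D1) fails for $Q$ and (D2) fails for $P$,
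\[
\score_u(A,P,t)<\gamma m/2\le\score_u(A,Q,t).
\]
However, \eqref{eq-aligned} and \eqref{eq-Aj} show that $A_j(P,t)=A_j(Q,t)$ for all $j\le R$. The two scores are therefore equal, which is a contradiction.

Now fix $P$ and let $t$ be uniform on $T$. By Lemma \ref{lem-score}, (D1) has probability at most $R\theta\log_2n$, and (D2) has probability at most $q^d\theta\log_2n$.

For (D3), fix $u$ and $A$, and let $Q,Q'\in A$ be points for which $u$ is not active. They agree modulo $q^{u+1}$. Suppose that they agree modulo $q^k$, where $u+1\le k\le u+R-1$. Since $k$ is thin for neither point, each of $S(Q,k+1)$ and $S(Q',k+1)$ contains more than half of $S(Q,k)$, and so these two classes coincide. By induction, $Q\equiv Q'\pmod{q^{u+R}}$. In view of \eqref{eq-slope}, at most one slope $t$ places such a point in $A_R(P,t)$. By \eqref{eq-q} we have $|T|\ge(\nu-1)^m\ge e^m\ge1/\theta$. Hence (D3) also has probability at most $q^d\theta\log_2n$.

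Altogether, $P$ is deleted with probability at most $(R+2q^d)\theta\log_2n$, which is at most $\eta/2$ by \eqref{eq-par}. Summing over $P\in S$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-views}]
Let $V$ and $\beta$ be given by Algorithm \ref{alg}. By \eqref{eq-par} and \eqref{eq-size},
\[
|V|\le|T|\le(\nu R)^m\le(\log n)^{C\log\log n}\qquad\text{and}\qquad H\le Cn^{(1+\delta)/d}.
\]
The algorithm inspects $O(\nu^R)$ vectors and at most $\nu^{2R}$ pairs $(\beta,t)$, so its running time is polynomial in $n$.

Let $|S|\le n$, and apply Proposition \ref{prop-key} to the image $S'$ of $S$ under the shear $(x,y)\mapsto(x,y-x\beta)$. Let $v=v(\beta+t)\in V$, and suppose that two distinct points of $S$ lie on one ray in direction $v$. Their difference is $\lambda v$ with $\lambda\in\Z\setminus\{0\}$, and the difference of their sheared images is $\lambda(v_1,v'-v_1\beta)$. Let $q^u$ be the largest power of $q$ dividing $\lambda$. Since $q\nmid v_1$ and
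\[
\pi_t\big(\lambda(v_1,v'-v_1\beta)\big)=\lambda\big(v'-v_1(\beta+t)\big)\equiv0\pmod{q^{u+R}},
\]
the sheared points are $t$-aligned at level $u$.

The points of $S$ that correspond to $S'_t$ therefore lie on distinct rays, so $|S/v|\ge|S'_t|$. Using Lemma \ref{lem-short}, we conclude that
\[
\frac1{|V|}\sum_{v\in V}\big(|S|-|S/v|\big)\le\frac2{|T|}\sum_{t\in T}|S'\setminus S'_t|\le\eta|S|.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec-end}

Uniform reconstruction of $d$-dimensional images with $s$-sparse gradients takes $N^{d-1}s^{1/d+o(1)}$ rays. Each exponent above $1/d$ is achieved with $(\log s)^{O(\log\log s)}$ deterministic views, by TV minimization and by every $\PSV$ minimization.

The result is asymptotic, and our constants are far too large for a practical scanner. The rays within a view are closer together than the pixels, as Theorem \ref{thm-lower}(i) forces for every design with $o(s^{1/d})$ views. Correspondingly, the radial lines in Theorem \ref{thm-fourier} extend beyond the Nyquist square. For TV the problem \eqref{eq-min} is convex, while for the other penalties we make no claim about the output of a local solver.

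We do not close the gap between $\log s$ and $(\log s)^{O(\log\log s)}$ views. It would be interesting to know whether $O(\log s)$ views suffice with the same number of rays, and whether randomly chosen directions of length $s^{1/d+\delta}$ are separating.

\end{document}
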